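# Derandomizing a Constant-Time $N$-Processor Algorithm Can Require $N^{2-\epsilon}$ Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that for every fixed $\epsilon>0$ there is an explicit total Boolean function of $n$ variables which $n$ processors compute almost surely in constant time by a Las Vegas algorithm, but which takes $\Omega(\log n/\log\log n)$ time deterministically, even with $n^{2-\epsilon}$ processors. The model is the CRCW-PRAM with words of $O(\log n)$ bits. The lower bound is unconditional and allows nonuniform programs with arbitrary instructions. In that setting the exponent 2 is optimal. The same separation holds for the number of wires in constant-depth circuits, and between $n^{\alpha}$ and $n^{\alpha+1-\epsilon}$ for every fixed $\alpha\ge1$.

## 1. Introduction

Linear programs with $n$ inequalities in a fixed dimension $d$ can be solved by $n$ processors almost surely in constant time. This Las Vegas algorithm is due to Alon and Megiddo [4] and uses the sampling method of Clarkson [9]. Ajtai and Megiddo [3] removed the randomness without adding processors, at the price of $\mathrm{poly}(\log\log n)$ time, with selection steps counted in the comparison model. Goodrich and Ramos [11] later obtained $O((\log\log n)^d)$ time and linear work on a CRCW-PRAM. Other problems behave similarly. Finding a maximum by comparisons, approximate counting, and approximate compaction take $\Theta(\log\log n)$ deterministic time with $n$ processors, and constant time with $n^{1+\epsilon}$ processors [25; 6; 10].

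It is natural to ask whether determinism is always this cheap. The general method of Adleman [1], adapted to constant-depth circuits by Ajtai and Ben-Or [2], keeps the time constant but multiplies the number of processors by about $n$. For sequential time, Chen and Tell [8] showed that a factor of almost $n$ is unavoidable under an unproved counting version of the nondeterministic strong exponential time hypothesis. With at least $n$ processors, the unconditional separations that we know of are much weaker. They concern one particular depth (see [15]), or give a factor $n^{\eta}$ where $\eta$ tends to zero as the depth or the time bound grows [6; 7].

In this paper we show that the factor $n$ is necessary, up to $n^{\epsilon}$. For any fixed $\alpha\ge1$ and $0<\epsilon<1$ we construct a total function $F:\{0,1\}^n\to\{0,1\}$ with the following properties for all large $n$.

(i) $F$ has a constant-time Las Vegas algorithm with $n^{\alpha}$ processors, which fails with probability $\exp(-n^{\Omega(1)})$ (Theorem 4.4).

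(ii) Every deterministic CRCW-PRAM with $O(\log n)$-bit words and $n^{\alpha+1-\epsilon}$ processors needs $\Omega(\log n/\log\log n)$ time for $F$ (Theorem 6.2).

(iii) $F$ has constant-depth Las Vegas circuits with $O(n^{\alpha})$ wires, whereas deterministic circuits with $n^{\alpha+1-\epsilon}$ wires need depth $\Omega(\log n/\log\log n)$ (Theorem 6.6).

Thus the result of [3] is not an instance of a general derandomization theorem. The function is built for the purpose, and we claim no new bound for linear programming itself.

The input hides one short record in each of almost $n$ classes, and finding a record costs almost $n^{\alpha}$. The records are linearly ordered, and each gives quick access to all earlier ones. The main task is to find the last record. This is a maximum problem, which the one-dimensional case of the sampling method solves. A deterministic algorithm can be made to meet the records in increasing order. The difficulty is to prove this for a machine that can read the whole input many times in one step.

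The function is a variant of the pointer function of Göös, Pitassi, and Watson [12], whose relatives separate probabilistic from deterministic decision trees [5; 16]. Decision trees cannot give lower bounds above the input length. For such bounds we borrow from Rossman [20] the idea of following small sets of variables through gates of fan-in two. His argument concerns random inputs, so it applies to probabilistic circuits as well. Our adversary must instead produce exponentially unlikely inputs, tailored to the algorithm. We control all of these at once with Håstad's multi-switching lemma [13], and bound the adversary's moves by a counting argument. The models of computation are described in section 2.

## 2. Preliminaries

Logarithms are to the base 2, and $n$ is always sufficiently large. Implied constants may depend on the fixed parameters $\alpha$, $\epsilon$, and $\kappa$.

For some constant $\kappa$, a *CRCW-PRAM* has at most $n^{\kappa}$ processors, each with at most $n^{\kappa}$ states, and at most $n^{\kappa}$ shared cells holding integers in $[0,n^{\kappa})$. The input bits occupy $n$ read-only cells, the other cells start at zero, and the answer is left in a designated cell. In one step every processor reads a cell, changes its state, and may write into a cell. Among processors writing into the same cell, the one with the smallest index succeeds.

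In the lower bound, the addresses and the value written are arbitrary functions of the current state, and the new state is an arbitrary function of the old state and the value read. These functions may vary with $n$, the processor, and the step. Our probabilistic algorithm is uniform, and uses only integer arithmetic and random words.

A *circuit* consists of NOT gates and of AND and OR gates of unbounded fan-in. A probabilistic circuit has additional random input bits.

**Definition 2.1.** An algorithm or circuit is *Las Vegas with failure probability* $\eta$ if on every input it either gives the correct answer or reports failure, and the latter has probability at most $\eta$.

The following is the argument of [1].

**Proposition 2.2.** *Let $1\le t\le n$ be an integer. A Las Vegas algorithm with $P$ processors, time $T$, and failure probability $2^{-t}$ yields a nonuniform deterministic algorithm with $2nP/t$ processors and time $T+O(1)$. The analogous statement holds for circuits.*

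*Proof:* Run $\lceil (n+1)/t\rceil\le 2n/t$ independent copies, and let any successful copy write the answer. On a given input they all fail with probability less than $2^{-n}$. Hence some fixed choice of the random words serves all inputs. ∎

A *$p$-random restriction* independently leaves each variable free with probability $p$, and otherwise gives it a uniformly random value. We use one result on such restrictions. It is due to Håstad [13, Lemma 3.8]; see also [14] and [22, Theorem 3.4].

**Proposition 2.3.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose at most $m$ DNF formulas are given, with at most $\ell$ literals per term, where $2^{\ell}\ge2m$, and let $t\ge\ell$. After a $p$-random restriction, except with probability $m(C_0p\ell)^t$, there is a decision tree of depth at most $t$ at each leaf of which every one of the formulas has a decision tree of depth at most $\ell$.*

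## 3. The function

Fix $\alpha\ge1$ and $0<\epsilon<1$. Let $a=\lceil\alpha\rceil+2$, and choose an integer $w\ge\max\{a(2a+7),\,(2a+21)/\epsilon\}$. Let $B$ be the largest power of two with $B^w\le n$, so that $n=\Theta(B^w)$. Put
$$u=w-2a-10,\qquad v=\lfloor\alpha w\rfloor-7,$$
$$M=B^u,\qquad K=B^v,\qquad N=MB^3,\qquad k=B^2 .$$
Comparing exponents gives
$$Nk^a\le\min\{K,n\},\quad MK\le N^a,\quad KB^7\le n^{\alpha},\quad MK/B^2=\Omega(Bn^{\alpha+1-\epsilon}). \tag{1}$$
The reader may think of $B$ as a tiny power of $n$, of $M$ as almost $n$, and of $K$ as almost $n^{\alpha}$.

Arrange $Nk^a$ of the variables in an array of $k$ rows and $Nk^{a-1}$ columns, and call them *points*. The function will ignore the other variables. Write each integer $0\le\lambda<MK$ in base $N$ as $\sum_{j<a}\lambda_jN^j$, and identify it with the set of points
$$\Big\{\Big(i,\ \sum_{j<a}\lambda_j i^j\Big)\ \Big|\ 0\le i<k\Big\}.$$
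These points lie in the array because $\sum_{j<a}i^j\le(i+1)^{a-1}$. We call the sets *lines*, although they are graphs of polynomials, as in the designs of [17]. The *class* of $\lambda$ is $\lfloor\lambda/K\rfloor$. There are $M$ classes, of $K$ lines each.

**Proposition 3.1.** *Two distinct lines have fewer than $a$ common points. Every point lies on at most $K/N$ lines of each class.*

*Proof:* Distinct polynomials of degree less than $a$ agree at fewer than $a$ arguments. Since $N$ divides $K$, each class splits into $K/N$ groups of lines that differ only in $\lambda_0$. The lines of a group are pairwise disjoint. ∎

Given an input $x$, every line carries $k$ bits, ordered by row. The first $B$ are its *flags*, and the line is *marked* if all its flags are 1. The bits that come next encode the following fields:

- a *rank* $\rho(\lambda)$;
- a *predecessor* $\mathrm{pred}(\lambda)$;
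- a *table* with entries $\tau_\lambda(j,d)$, for $1\le j\le u$ and $0\le d<B$.

Each field is a nonnegative integer of $u+v+1$ digits in base $B$. The fields take $O(B\log B)$ bits in all, so they fit. The predecessor and the table entries are read as lines, and values of at least $MK$ stand for a null symbol $\bot$. We put $\rho(\bot)=0$ and $\tau_\bot(j,d)=\bot$.

We regard a class as a string of $u$ digits in base $B$. For a string $\sigma=\sigma_1\cdots\sigma_j$ with $1\le j\le u$, define $\mathrm{find}(\lambda,\sigma)=\nu_j$, where
$$\nu_0=\lambda,\qquad \nu_i=\tau_{\nu_{i-1}}(i,\sigma_i)\quad(i=1,\dots,j).$$

**Definition 3.2.** Let $\mu$ be a line of class $s=s_1\cdots s_u$, and let $\mu'$ be a line or $\bot$. We say that $\mu$ *follows* $\mu'$ if $\mathrm{pred}(\mu)=\mu'$, $\rho(\mu)=\rho(\mu')+1$, and for all $j$ and $d$,
$$\tau_\mu(j,d)=\begin{cases}\mu&\text{if } d=s_j,\\ \mathrm{find}(\mu',\,s_1\cdots s_{j-1}d)&\text{otherwise.}\end{cases}$$
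A *chain* is a sequence $\mu_1,\dots,\mu_m$ of marked lines from distinct classes, where $\mu_1$ follows $\bot$ and each later line follows the one before it.

The tables of a chain form a search tree made persistent by path copying [21]. They resemble the prefix routing tables of [18].

**Proposition 3.3.** *In a chain, $\rho(\mu_i)=i$, and $\mathrm{find}(\mu_i,\sigma)$ is the last of $\mu_1,\dots,\mu_i$ whose class begins with $\sigma$, or $\bot$ if there is none.*

*Proof:* The ranks are clear. Suppose $\mu$ follows $\mu'$. The search for $\sigma$ from $\mu$ stays at $\mu$ as long as $\sigma$ agrees with the class of $\mu$. At the first disagreement, say in position $j$, it moves to $\mathrm{find}(\mu',\sigma_1\cdots\sigma_j)$. From then on it coincides with the search from $\mu'$. The claim follows by induction on $i$. ∎

**Corollary 3.4.** *Any sequence $\mu_1,\dots,\mu_m$ of pairwise disjoint lines from distinct classes can be made into a chain by assigning values to their points. The values on $\mu_i$ can be chosen to depend only on $\mu_1,\dots,\mu_i$.*

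*Proof:* Treat the lines in order. Set the flags of $\mu_i$ to 1, and write the fields prescribed by Definition 3.2. By Proposition 3.3 these are determined by $\mu_1,\dots,\mu_i$, and the searches involved visit only earlier members. Write $\bot$ as $MK$ and set the unused bits to 0. ∎

We refer to this operation as *appending* $\mu_i$ to the chain.

**Definition 3.5.** $F(x)=1$ if and only if there is a chain $\mu_1,\dots,\mu_M$ such that $\mu_M$ is the only marked line in its class.

## 4. A constant-time Las Vegas algorithm

Call a class *special* if it has no marked line of rank different from $M$. Say that a line $\lambda$ *covers* a class $s$ if $\mathrm{find}(\lambda,s)$ is a marked line of class $s$ whose rank is different from $M$. No special class is covered by any line. If $F(x)=1$, then the class of $\mu_M$ is the only special class.

**Proposition 4.1.** *Let $s^*$ be a special class. Then $F(x)=1$ if and only if the following hold.*

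(i) *The class $s^*$ has exactly one marked line $\mu$.*

(ii) *For every class $s$, $\nu(s)=\mathrm{find}(\mu,s)$ is a marked line of class $s$.*

(iii) *Every $\nu(s)$ follows its predecessor, and this predecessor is either $\bot$ or the line $\nu(s')$ of its own class $s'$.*

*Proof:* If $F(x)=1$, then $s^*$ is the class of $\mu_M$, and the conditions follow from Proposition 3.3. Conversely, suppose they hold. Then $\mu=\nu(s^*)$, and its rank is $M$ because $s^*$ is special. Starting from $\mu$, pass repeatedly to the predecessor. The rank drops by one each time, and we stay among the lines $\nu(s)$ until we reach $\bot$. We therefore visit exactly $M$ lines, from distinct classes. In reverse order they form the required chain. ∎

The algorithm maintains a set $V$ of classes, initially all of them. An iteration consists of four steps.

1. If $V$ is empty, answer 0. Otherwise, draw $B^2$ classes from $V$, uniformly and independently.
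2. If some drawn class is special, answer according to Proposition 4.1.
3. Look in the drawn classes for a line that covers all the drawn classes. If there is none, answer 0.
4. Take one such line, and discard from $V$ every class that it covers.

If no answer is reached in $u+2$ iterations, the algorithm reports failure.

**Proposition 4.2.** *Every answer given by the algorithm is correct.*

*Proof:* Answers in step 2 are correct by Proposition 4.1. The other answers are 0, so suppose $F(x)=1$. The special class is never discarded, so $V$ is never empty. If step 3 is reached, let $\mu_i$ be the last member of the chain that lies in a drawn class. Then $i<M$, and by Proposition 3.3, $\mu_i$ covers all the drawn classes. ∎

**Proposition 4.3.** *Except with probability $MKe^{-B}$, an iteration either gives an answer or reduces $|V|$ to at most $|V|/B$.*

*Proof:* Consider a line that leaves more than $|V|/B$ members of $V$ uncovered. It covers all the drawn classes with probability at most $(1-1/B)^{B^2}\le e^{-B}$. There are $MK$ lines. ∎

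We implement the algorithm with a constant number of operations of three kinds, performed by $q=KB^6$ processes.

(A) Each process draws a random word, or adds, multiplies, compares, or extracts digits of $O(\log n)$-bit words held by itself or by predetermined other processes.

(B) Each process reads one bit, at an address it has computed, from the array of points or from another array of at most $q$ bits.

(C) The processes are divided into predetermined groups. Each group finds its first member that satisfies a condition, if there is one, and distributes a word held by that member.

A CRCW-PRAM with $q$ processors performs each of these in constant time.

**Theorem 4.4.** *$F$ is computed in constant time, on a CRCW-PRAM with at most $n^{\alpha}$ processors, by a Las Vegas algorithm with failure probability $\exp(-n^{\Omega(1)})$.*

*Proof:* Whether a line is marked can be tested by $B$ processes. A digit of a field can be assembled from its bits by $O(B\log B)$ processes, which try all its $B$ values. A field has a constant number of digits, and a search reads at most $u$ fields. Hence a search, or a test for covering, takes a constant number of operations with $O(B\log B)$ processes.

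Step 3 makes $B^2K\cdot B^2$ tests for covering, and so uses $O(KB^5\log B)\le q$ processes. Step 2 inspects $B^2K$ lines and makes $O(MB)$ searches. Step 4 makes $M$ tests.

For each draw in step 1, let $MB$ processes pick uniformly random classes, and take the first pick that lies in $V$. If there is none, report failure; this has probability at most $e^{-B}$. Given success, the draws are uniform and independent.

Since $M=B^u$, after $u+1$ reductions as in Proposition 4.3 the set $V$ is empty. The total failure probability is therefore $O((MK+B^2)e^{-B})$. Finally, $q\le n^{\alpha}$ by (1). ∎

## 5. The deterministic lower bound

We prove the lower bound for an object that captures both circuits and parallel machines.

**Definition 5.1.** A *network* is a finite family of Boolean functions of $x$, called *nodes*, each having a nonnegative integer *height*. A node of height 0 is a constant or a variable. Every other node is a Boolean function of at most two nodes of smaller height. The *load* of the network is the maximum, over all $x$, of the number of nodes with value 1 at $x$. The network has *size* $m$ and *depth* $D$ if all its nodes are computed within a single circuit with at most $m$ gates and depth at most $D$.

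The load is similar to the energy measure of [24]. Size and load must be kept apart because most cells of a large memory are idle at any given time.

Throughout this section we fix a network of size $m=n^{\kappa}$, with
$$\text{depth } D=\lfloor\delta\log n/\log\log n\rfloor,\qquad \text{heights at most } H=\lfloor\log^3n\rfloor,\qquad \text{load at most } S=MK/B^2 .$$
The constant $\delta>0$ will be chosen in Proposition 5.4. Put
$$c=u+v+1,\qquad b=2ac,\qquad \ell=\lceil\log 2m\rceil .$$
Note that $b$ and $c$ are constants.

### 5.1 Essential sets

**Definition 5.2.** A set $X$ of variables, with $1\le|X|\le b$, is *essential at $x$* if some node depends on every variable of $X$ when the variables outside $X$ are fixed as in $x$.

**Proposition 5.3.** *Let $Q$ be a subcube containing $x$, on which every node has a decision tree of depth at most $\ell$. Then at most $4b(2^b\ell^2)^bS$ sets of free variables of $Q$ are essential at $x$.*

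*Proof:* Fix such a tree for each node. First consider one node $g$, and a set $X$ of free variables that is essential because of $g$. Let $X'$ be a proper subset of $X$, and consider the paths followed by the $2^{|X'|}$ inputs that agree with $x$ outside $X'$. One of these paths queries a variable of $X\setminus X'$, since otherwise $g$ would not depend on those variables. So $X$ can be built one element at a time, with at most $2^b\ell$ choices for each element. Hence $g$ accounts for at most $b(2^b\ell)^b$ sets.

Next, a node that accounts for any set at all has value 1 at some $x'\in Q$ within Hamming distance $b$ of $x$. Obtain $y$ from $x$ by flipping each free variable independently with probability $1/\ell$. In the tree of this node, $y$ follows the path of $x'$ with probability at least $\ell^{-b}(1-1/\ell)^{\ell}\ge\ell^{-b}/4$. At most $S$ nodes have value 1 at $y$. Taking expectations, there are at most $4\ell^bS$ such nodes. ∎

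We need a bound of this kind that fails only on an exponentially small fraction of the inputs. The price is a set of exceptional variables.

**Proposition 5.4.** *If $\delta=\delta(\alpha,\epsilon,\kappa)$ is small enough, the following holds for every integer $t\ge\ell$. For all but a fraction $nm2^{-t}$ of the inputs $x$, there is a set $E(x)$ of at most $t\sqrt B$ variables such that at most $S\sqrt B$ sets essential at $x$ are disjoint from $E(x)$.*

*Proof:* Let $p=1/(2C_0\ell)$, and let $x$ be uniformly random. Let $W_0$ be the set of all variables. Independently of $x$, obtain $W_{i+1}$ from $W_i$ by keeping each element with probability $p$.

We construct sets $E_i$, with $E_0=\emptyset$ and $|E_i|\le it$. Let $Q_i$ be the subcube through $x$ whose free variables are $W_i\setminus E_i$. We maintain two conditions. First, every gate of depth at most $i$ in the circuit of Definition 5.1 has a decision tree of depth at most $\ell$ on $Q_i$. Second, only $W_1,\dots,W_i$ and the values of $x$ outside $W_i\setminus E_i$ have been revealed.

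On $Q_i$, every gate of depth $i+1$, or its negation, is a DNF formula with at most $\ell$ literals per term. Reveal $W_{i+1}$, and the values of the free variables that lie outside it. This is a $p$-random restriction of $Q_i$. By Proposition 2.3, the common tree of depth at most $t$ exists except with probability $m2^{-t}$. Follow it according to $x$, and add the queried variables to $E_i$ to get $E_{i+1}$. Both conditions are preserved. Thus we reach $Q_D$ except with probability $Dm2^{-t}$.

Perform the construction
$$L=\lceil p^{-bD}(b\ln n+2)\rceil$$
times, with the same $x$ and independent sequences $(W_i)$. A given set of at most $b$ variables is contained in none of the $L$ sets $W_D$ with probability at most $e^{-2}n^{-b}$. So, whatever $x$ is, with probability more than $1/2$ every such set is contained in one of them.

By Markov's inequality, for all but a fraction $2LDm2^{-t}$ of the inputs $x$, all $L$ constructions succeed with conditional probability more than $1/2$. For such an $x$, fix an outcome in which both events occur, and let $E(x)$ be the union of the $L$ sets $E_D$. Then $|E(x)|\le LDt$. An essential set disjoint from $E(x)$ consists of free variables of one of the subcubes $Q_D$. By Proposition 5.3 there are at most $4Lb(2^b\ell^2)^bS$ such sets.

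Both $2LD$ and $4Lb(2^b\ell^2)^b$ are $(\log n)^{O(D)}=n^{O(\delta)}$. For small $\delta$ they are at most $\sqrt B$. ∎

**Corollary 5.5.** *There is an input $x_0$ with the following properties.*

(i) *Every line has at least $B/4$ flags equal to 0 in $x_0$.*

(ii) *For every $x$ within Hamming distance $Mk$ of $x_0$, there is a set $E(x)$ of $O(NB^{-1/2}\log n)$ variables such that at most $S\sqrt B$ sets essential at $x$ are disjoint from $E(x)$.*

*Proof:* Choose $x_0$ uniformly at random. By Hoeffding's inequality, (i) fails with probability at most $MKe^{-B/8}$. Apply Proposition 5.4 with $t=2Mk\lceil\log n\rceil$, noting that $Mk=N/B$. There are at most $(n+1)^{Mk}$ sets of at most $Mk$ variables, and flipping any fixed one of them in $x_0$ gives a uniformly random input. So (ii) fails with probability at most $(n+1)^{Mk}nm2^{-t}$. Both probabilities tend to zero. ∎

We fix $x_0$ and the sets $E(x)$ for the rest of the section.

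### 5.2 Hiding a line in every class

Go through the classes in order. In each one choose a line uniformly at random among those disjoint from the lines chosen before. Call the $M$ resulting lines *hidden*.

Define the *weight* of a set $O$ of lines as $\mathrm{wt}(O)=(2/K)^{|O|}$. By Proposition 3.1, the single lines through any one point have total weight at most
$$M\cdot\frac KN\cdot\frac2K=\frac{2}{B^3}. \tag{2}$$

**Proposition 5.6.** *For every set $O$ of lines, the probability that all its members are hidden is at most $\mathrm{wt}(O)$.*

*Proof:* At every choice, the earlier lines have fewer than $Mk=N/B$ points. By Proposition 3.1 they exclude at most $K/B\le K/2$ lines of the current class. Hence each line is chosen with conditional probability at most $2/K$. ∎

**Proposition 5.7.** *With probability $1-o(1)$, on every input that agrees with $x_0$ outside the hidden lines, only hidden lines can be marked.*

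*Proof:* By (2), the lines that meet a given line $\lambda$ have total weight at most $2k/B^3=2/B$. So $c$ hidden lines meet $\lambda$ with probability at most $(2/B)^c$. The probability that this happens for some $\lambda$ is at most $MK(2/B)^c=2^c/B$. If it happens for none, then by Proposition 3.1 a line that is not hidden has fewer than $ac<B/4$ points on hidden lines. By Corollary 5.5(i), one of its flags stays 0. ∎

**Definition 5.8.** Let $x$ be within distance $Mk$ of $x_0$. An *obstruction at $x$* is a set of lines of one of the following types:

(i) a single line that meets $E(x)$;

(ii) a single line containing at least $a$ points of a set that is essential at $x$ and disjoint from $E(x)$;

(iii) $c$ lines, all meeting one set that is essential at $x$ and disjoint from $E(x)$.

This definition does not refer to the hidden lines.

**Proposition 5.9.** *For every such $x$, the obstructions at $x$ have total weight at most $\omega=MB^{-1/3}$.*

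*Proof:* By (2), type (i) contributes at most $2|E(x)|/B^3=O(MB^{-1/2}\log n)$. Any $a$ points lie on at most one line, so type (ii) contributes at most $S\sqrt B\cdot2^b\cdot2/K=O(MB^{-3/2})$. By (2), type (iii) contributes at most $S\sqrt B\,(2b/B^3)^c=o(1)$. ∎

### 5.3 Fixing few lines

The adversary maintains a current input $x$, initially $x_0$, and a chain, initially empty. A hidden line is *free* until it is appended to the chain. The *current subcube* consists of the inputs that agree with $x$ outside the free lines.

In one *round*, the adversary takes a maximal family of obstructions at $x$ that consist of free lines and have no line in common with one another. Ties are broken by any fixed rule. It appends the lines of this family to the chain in increasing order, changing $x$ on these lines as in Corollary 3.4. It performs $R=bH$ rounds.

Only points of hidden lines ever change. Hence $x$ stays within distance $Mk$ of $x_0$, and obstructions are always defined.

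**Proposition 5.10.** *After $bi$ rounds, every node of height at most $i$ depends on at most $ac$ variables on the current subcube.*

*Proof:* The claim is clear for $i=0$. The subcube only shrinks, so a node never acquires a new relevant variable. Assume the claim for $i$, and let $g$ have height $i+1$. At the start of any of the next $b$ rounds, let $X$ be the set of variables on which $g$ depends on the current subcube. Since $g$ is a function of at most two lower nodes, $|X|\le2ac=b$.

Suppose $|X|>ac$. The input $x$ belongs to the current subcube, so $X$ is essential at $x$. All points of $X$ lie on free lines. If $X$ meets $E(x)$, the free line through a common point is an obstruction of type (i). Otherwise, since $|X|>ac$, either some free line contains $a$ points of $X$, or $c$ free lines meet $X$.

In every case there is an obstruction consisting of free lines that meet $X$. By maximality, one of these lines is appended in this round, and $|X|$ decreases. Hence $|X|\le ac$ after the $b$ rounds. ∎

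It remains to show that most lines stay free. The obstructions of a round depend on the earlier rounds, so we count entire histories.

**Proposition 5.11.** *With probability at least $1/2$, the chain has at most $6c\,\omega R=o(M)$ lines after the last round.*

*Proof:* A *history* is a sequence $(\mathcal O_1,\dots,\mathcal O_R)$ of families of obstructions that the adversary takes for some choice of the hidden lines. No line occurs twice in a history, and a history can occur only if all its lines are hidden. By Proposition 5.6, its probability is at most the product of the weights of its obstructions.

By Corollary 3.4, the input $x$ at the start of round $i$ is determined by $\mathcal O_1,\dots,\mathcal O_{i-1}$. It does not depend on the lines that are still free. Therefore, for fixed $\mathcal O_1,\dots,\mathcal O_{i-1}$, Proposition 5.9 gives
$$\sum_{\mathcal O_i}\ \prod_{O\in\mathcal O_i}2\,\mathrm{wt}(O)\ \le\ \prod_{O\text{ an obstruction at }x}\big(1+2\,\mathrm{wt}(O)\big)\ \le\ e^{2\omega}.$$
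Let $Y$ be the total number of obstructions taken. Summing first over $\mathcal O_R$, then over $\mathcal O_{R-1}$, and so on, we get
$$\mathbf E[2^Y]\ \le\ \sum_{\text{histories}}\ \prod_{i=1}^R\ \prod_{O\in\mathcal O_i}2\,\mathrm{wt}(O)\ \le\ e^{2\omega R}.$$
By Jensen's inequality, $\mathbf E[Y]\le3\omega R$. So $Y\le6\omega R$ with probability at least $1/2$. An obstruction has at most $c$ lines, and $\omega R=O(MB^{-1/3}\log^3n)$. ∎

**Theorem 5.12.** *For every constant $\kappa$ there is a $\delta>0$ such that, for all large $n$, $F$ is not a node of any network with size at most $n^{\kappa}$, depth at most $\delta\log n/\log\log n$, heights at most $\log^3n$, and load at most $MK/B^2$.*

*Proof:* Suppose $F$ is such a node. Choose hidden lines for which the conclusions of Propositions 5.7 and 5.11 both hold, and run the adversary. At the end, more than $ac$ lines are free. By Proposition 5.10, $F$ depends on at most $ac$ variables on the final subcube. So some free line $\mu$ contains none of these variables.

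Append all the free lines to the chain, with $\mu$ last. The resulting input $x'$ belongs to the final subcube and has a chain of length $M$. By Proposition 5.7, $\mu$ is the only marked line in its class, so $F(x')=1$.

Now change one flag of $\mu$ to 0. The new input $x''$ also belongs to the final subcube. It has no marked line in the class of $\mu$, so $F(x'')=0$. This contradicts the choice of $\mu$. ∎

## 6. The problem of memory access

Processors read at computed addresses, while the wires of a circuit are fixed. We must deal with this twice: to transfer the lower bound to machines, and to transfer the algorithm to circuits.

**From machines to networks.** The usual simulation of a PRAM by a circuit [23] increases the size by a polynomial factor, which we cannot afford. However, a simulation can be arranged so that the load hardly increases.

**Proposition 6.1.** *If a deterministic CRCW-PRAM with $P$ processors computes a Boolean function in $T\le\log n$ steps, then the function is a node of a network with size $n^{O(1)}$, depth $O(T)$, heights $O(T\log n)$, and load $O((n+P)\log^3n)$.*

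*Proof:* For each time we use nodes $\langle i,\sigma\rangle$, meaning that processor $i$ is in state $\sigma$. We also use nodes $[z,y]$ for $y\ne0$, meaning that cell $z$ holds $y$. Initially these are constants or variables. At any time, exactly $P$ nodes of the first kind and at most $n+PT$ of the second kind have value 1.

Every OR below is expanded into a balanced binary tree of nodes. An OR of polynomially many nodes, $j$ of which have value 1, adds $O(\log n)$ to the height and $O(j\log n)$ to the load.

To simulate reading, form $G_z=\bigvee_{y\neq 0}[z,y]$ for every cell $z$. If processor $i$ reads $z$ in state $\sigma$, form the nodes $\langle i,\sigma\rangle\wedge[z,y]$ for all $y\ne0$, and the node $\langle i,\sigma\rangle\wedge\neg G_z$. For each $i$, exactly one of all these conjunctions has value 1. The new state nodes are ORs of them, each conjunction being used once.

To simulate writing, let $W_{z,i}$ be the OR of the new state nodes in which processor $i$ writes into $z$. Form $W_z=\bigvee_iW_{z,i}$, with the leaves in order of $i$. At most $P$ of the nodes $W_{z,i}$ have value 1. The event that a processor of index less than $i$ writes into $z$ is the OR of $O(\log n)$ nodes of the tree for $W_z$.

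For each state $\sigma$ in which $i$ writes into $z$, conjoin $\langle i,\sigma\rangle$ with the negations of these nodes, one at a time. The last node obtained says that this write succeeds. For each $i$, only the $O(\log n)$ nodes belonging to its actual state can have value 1. The new node $[z,y]$ is the OR of the successful writes of $y$ into $z$ and of the node $[z,y]\wedge\neg W_z$, formed from the old $[z,y]$.

One step thus adds $O(\log n)$ to the height and $O((n+PT)\log n)$ to the load. With unbounded fan-in, every node of one of the trees is a single OR, and every partial conjunction is a single AND. So the step adds polynomially many gates and constant depth. The function computed is the node $[z,1]$ for the output cell at time $T$. ∎

**Theorem 6.2.** *Every deterministic CRCW-PRAM with $O(\log n)$-bit words that computes $F$ with at most $n^{\alpha+1-\epsilon}$ processors takes $\Omega(\log n/\log\log n)$ time.*

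*Proof:* We may assume $T\le\log n$. By (1), the load in Proposition 6.1 is at most $MK/B^2$, and the heights are at most $\log^3n$. Theorem 5.12 now bounds the depth $O(T)$ from below. ∎

It follows that independent repetition is essentially the best general way to reduce the probability of failure.

**Corollary 6.3.** *Let $1\le t\le n$ be an integer. There is a constant-time Las Vegas algorithm for $F$ with failure probability $2^{-t}$ and $tn^{\alpha}$ processors. With at most $\frac12tn^{\alpha-\epsilon}$ processors, this failure probability requires $\Omega(\log n/\log\log n)$ time.*

*Proof:* For the first claim, run $t$ copies of the algorithm of Theorem 4.4. For the second, combine Proposition 2.2 with Theorem 6.2. ∎

**From the algorithm to circuits.** Let $Z$ be a power of two with $Z=n^{\Theta(1)}$, where the exponent is a small constant to be chosen. Until it is chosen, exponents written $Z^{O(1)}$ are absolute constants.

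**Proposition 6.4.** *Operations* (A) *and* (C) *of section 4 have constant-depth circuits with $qZ^{O(1)}$ wires.*

*Proof:* Addition, multiplication, comparison, and parity on $O(\log n)$-bit words have circuits of fan-in two, size $\mathrm{poly}(\log n)$, and depth $O(\log\log n)$. Cut such a circuit into a constant number of slices of depth at most $\frac12\log\log n$. Each output of a slice depends on at most $\sqrt{\log n}$ of its inputs, and can be written as a DNF formula. This takes $n^{o(1)}\le Z$ wires in all. Digit extraction is free, as $B$ is a power of two.

The first of $Z$ words that satisfies a condition can be selected directly with $Z^{O(1)}$ wires. A tree of such selections, of fan-in $Z$ and constant depth, performs (C). ∎

For (B) we use randomized routing in which equal requests are merged, in the manner of Ranade [19].

**Proposition 6.5.** *Operation* (B) *has a constant-depth Las Vegas circuit with $qZ^{O(1)}$ wires and failure probability $q2^{-Z}$.*

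*Proof:* Let $r$ be the least integer with $Z^r\ge q$; it is a constant. Name the processes, which we call *sources*, by strings of $r$ digits in base $Z$. Let $\phi$ be a uniformly random $GF(2)$-linear map from addresses to strings of $r+1$ such digits. Its matrix consists of random input bits, and it is evaluated as in Proposition 6.4.

We use layers $0,\dots,r$ of $Z^{r+1}$ *slots* each. The route of a source $\sigma$ holding an address $y$ passes in layer $j$ through the slot named by the first $j+1$ digits of $\phi(y)$ and the last $r-j$ digits of $\sigma$. The continuation of a route depends only on the slot and the address. Each slot has at most $Z$ neighbors in each adjacent layer. It keeps the first address offered to it, and offers that address to the next slot on its route.

In layer $j$, at most $Z^j$ sources share the last $r-j$ digits of $\sigma$. Each of them that holds an address other than $y$ has the same slot as $\sigma$ with probability $Z^{-j-1}$. So, except with probability $(r+1)/Z$, every slot on the route of $\sigma$ keeps $y$.

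In a second copy of the layers, with the same $\phi$, the sources are the cells of the array. Each sends its own address together with its bit. In the last layer, a slot of the first copy takes the bit from the corresponding slot of the second copy if the two hold the same address. The bits are then passed back through the first copy. Each slot or source takes the bit from the next slot on its route, provided that slot holds the same address and has received a bit.

A source never receives a wrong bit. It receives no bit with probability at most $2(r+1)/Z\le1/2$. Use $Z$ independent copies of the whole construction, and report failure if some source is served by none of them. There are $qZ^{O(1)}$ slots, each needing $Z^{O(1)}$ wires. ∎

**Theorem 6.6.** *$F$ has constant-depth Las Vegas circuits with $O(n^{\alpha})$ wires and failure probability $\exp(-n^{\Omega(1)})$. Every deterministic circuit for $F$ with at most $n^{\alpha+1-\epsilon}$ wires has depth $\Omega(\log n/\log\log n)$.*

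*Proof:* Choose $Z$ so that the factors $Z^{O(1)}$ in Propositions 6.4 and 6.5 are at most $B$. The algorithm of section 4 then becomes a constant-depth circuit with $O(qB)=O(KB^7)=O(n^{\alpha})$ wires.

For the lower bound, we may assume that the depth is at most $\log n$. Expand every AND and OR gate into a balanced binary tree. Each new node is an AND or an OR of some of the inputs of the original gate. We obtain a network of the same depth, with heights $O(\log^2n)$, and with size and load $O(n^{\alpha+1-\epsilon})$. By (1), Theorem 5.12 applies. ∎

**Remark 6.7.** By Proposition 2.2, every function with a constant-time Las Vegas algorithm on $n^{\alpha}$ processors has a nonuniform deterministic constant-time algorithm on $O(n^{\alpha+1})$ processors, and likewise for circuits. The exponent $\alpha+1$ in Theorems 6.2 and 6.6 is therefore optimal.
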